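# The Critical Context Tree: Sharp Large Sample Theory for Variable Length and Sparse Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how complex a variable length Markov chain (VLMC) or sparse Markov model (SMM) can be before Gaussian inference breaks down. We assume that the transition probabilities are at least $\delta$. The order is unrestricted, and no mixing condition is imposed. For each $\theta\in(0,1]$ we find an explicit curve $\phi_\theta$ with the following property. Suppose that, for a single $\tau$, the number of contexts longer than $\tau\log n$ is polynomially smaller than $n^{\phi_\theta(\tau)}$. Then every bounded additive functional of the context with fluctuations of size at least $n^\theta$ satisfies a functional central limit theorem. We construct a tree lying on the curve for which this fails. As consequences, the worst mixing time of a VLMC with $K$ contexts is $K^{\gamma+o(1)}$ for an explicit $\gamma$, and the minimax risk for estimating a stationary letter probability is $K^{o(1)}\min\{1,K^\gamma/n\}$. We also find the exact exponent of the length of honest confidence intervals.

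## 1 Introduction

A sequence $\{X_t\}$ with values in $\Sigma=\{1,\dots,d\}$ is a Markov chain of order $m$ if the law of each letter, given the past, depends only on the preceding $m$ letters. Its successive $m$-tuples form a first-order chain, so the classical limit theorems apply when $m$ is fixed. There are $d^m$ tuples, however, and long memory can be fitted only if many of them are treated alike.

A VLMC (Rissanen, 1983; Bühlmann and Wyner, 1999) reads the past backwards until it reaches a leaf of a tree, called a context. An SMM (García and González-López, 2011; Jääskinen et al., 2014) allows any partition of the tuples into classes with common transition probabilities. Both models rest on the expectation that the size of the description, rather than the order, governs how much data is needed.

Existing theory for growing models does not say how far this expectation is justified. Bühlmann and Wyner (1999) impose a uniform Doeblin-type condition, and Belloni and Oliveira (2018) assume that context counts are close to their means. Majumder, Martin and Lahiri (2026) study additive functionals when the order $m_n$ diverges. They require an $m_n$-tuple whose number of visits is large and concentrated. They compute the stationary mass of such a tuple for a comb-shaped tree, and ask for conditions that exploit the partition of an SMM. When transition probabilities are bounded away from zero, a frequently visited tuple can exist only if $m_n=O(\log n)$, however small the tree is.

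The general theorems for arrays of chains (Dobrushin, 1956; Sethuraman and Varadhan, 2005; Peligrad, 2012) take a mixing coefficient as input. Cénac et al. (2010) and Ferreira, Gallo and Paccaut (2019) study fixed infinite trees. Asadi, Paravi Torghabeh and Santhanam (2013) consider estimation for slowly mixing chains with long memory. Skorski (2026) and Bensimon, Kontorovich and Wolfer (2026) give minimax results for learning the transition law.

In this paper we give a condition on the partition alone, and show that its exponents are optimal. As an illustration, consider binary VLMCs of any order, with transition probabilities in $[0.1,0.9]$ and at most $n^\kappa$ contexts.

| Size of the tree | Behaviour |
|---|---|
| $\kappa<0.974\ldots$ | The CLT holds for every bounded functional of the context whose partial sum has variance at least $cn$. |
| $0.974\ldots<\kappa<1.356\ldots$ | Sample means are consistent, but the CLT can fail for the count of a letter. No honest interval for its probability has length $O(n^{-1/2})$ on all i.i.d. sources. |
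| $\kappa>1.356\ldots$ | The probability of a letter has no uniformly consistent estimator. |

Several ingredients are classical. The change of measure in Lemma 2.2 comes from the theory of error exponents (Chernoff, 1952; Hoeffding, 1965; see Hayashi, 2009, for adaptive experiments). Lemma 2.3 follows the martingale approach of Sethuraman and Varadhan (2005). The critical tree combines the sequential test of Schwarz (1962) with self-sustaining phases in the spirit of Bramson and Kalikow (1993). The main additional step is to charge the change of measure per unit of entropy. A small tree can keep track of only a few words, so two copies of the chain merge once they have shared enough randomness.

Section 2 proves the central limit theorem. Section 3 constructs the critical tree. Section 4 treats mixing times, minimax risk and confidence intervals, and Section 5 concludes.

## 2 Central Limit Theorem

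Fix $d\ge2$ and $0<\delta<1/d$. Words are written with the oldest letter first. The letters $c$ and $C$ denote positive constants that do not depend on the sample size or the size of the tree.

Consider an SMM of order $m$, and let $\chi(x)$ be the class of the last $m$ letters of $x$. The law of the next letter is the *row* of that class. The model is *$\delta$-non-null* if every entry of every row is at least $\delta$. Different classes may have equal rows, so the partition can be refined at will.

Call a word $w$ *ambiguous* if $\chi(xwz)\neq\chi(ywz)$ for some $x,y\in\Sigma^m$ and some possibly empty word $z$. Put
$$
W(\ell)=\max_{j\ge \ell}\ \#\{\text{ambiguous words of length } j\}.
$$

In a VLMC, the classes are given by nonempty words, the contexts, such that each $m$-tuple ends in exactly one of them. Their proper suffixes are the *internal nodes* of the tree. Let $K(\ell)$ be the number of contexts longer than $\ell$. Then
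$$
W(\ell)\le K(\ell). \tag{1}
$$
Indeed, $\chi(xwz)\ne\chi(ywz)$ forces $wz$ to be an internal node. An ambiguous word of length $j$ is therefore a prefix of an internal node of length at least $j$. There are at most $K(j)$ such nodes, since each has $d\ge2$ children.

Identify tuples $x$ and $y$ if $\chi(xz)=\chi(yz)$ for every word $z$. Let $Y_t$ be the equivalence class of $(X_{t-m+1},\dots,X_t)$. This is an irreducible aperiodic Markov chain. The state $Y_t$ determines the current class of the partition, and $(Y_t,X_{t+1})$ determines $Y_{t+1}$. Write $P$ for its transition matrix, $\pi$ for its stationary law, and
$$
t_{\rm mix}=\min\{t:\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le 1/4\}.
$$

We next define the critical curve. Let $H$ denote entropy and $D$ relative entropy. Let $e_i$ be the row with mass $1-(d-1)\delta$ at $i$ and $\delta$ elsewhere, and set $p=e_1$, $q=e_2$. For $\theta\in(0,1]$ define
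$$
\frac1{\tau_\theta}=\min_r\max\Big\{D(r\|p),\frac{D(r\|q)}\theta\Big\},
$$
where $r$ ranges over probability vectors on $\Sigma$. For $0\le\tau\le\tau_\theta$ define
$$
\phi_\theta(\tau)=\max\big\{\,bH(r):\ b\ge\tau,\ \ bD(r\|p)\le1,\ \ bD(r\|q)\le\theta\,\big\}. \tag{2}
$$

Let $r^*$ attain the minimum defining $\tau_\theta$. It has full support, since otherwise a small move towards the uniform law would decrease both divergences. A small move towards $p$ or $q$ shows that
$$
\tau_\theta D(r^*\|p)=1,\qquad \tau_\theta D(r^*\|q)=\theta,
$$
and that $\tau_\theta<\tau_1$ when $\theta<1$. The function $\phi_\theta$ is nonincreasing, is upper semicontinuous by compactness, and is at least $\tau_\theta H(r^*)>0$.

**Theorem 2.1.** *Let $\theta\in(0,1]$. Consider a triangular array of SMMs with arbitrary orders and initial distributions, and suppose the following.*

*(i) Every chain is $\delta$-non-null.*

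*(ii) For some $\tau\in[0,\tau_\theta)$ and $\epsilon>0$, we have $W_n(\tau\log n)\le n^{\phi_\theta(\tau)-\epsilon}$ for all large $n$.*

*Then there is $\eta>0$ such that $t_{\rm mix}=O(n^{1-\eta})$ and the following hold.*

*(a) Let $\mathcal C_n$ be a union of classes with $n\pi_n(\mathcal C_n)\ge cn^\theta$, and let $N_n=\#\{0\le t<n:Y_t\in\mathcal C_n\}$. For large $n$,*
$$
\Pr\Big(\Big|\frac{N_n}{n\pi_n(\mathcal C_n)}-1\Big|>n^{-\eta}\Big)\le e^{-n^\eta}.
$$
*If these classes share a row $p_n\to p_\infty$, its maximum likelihood estimator satisfies*
$$
\sqrt{n\pi_n(\mathcal C_n)}\,(\hat p_n-p_n)\xrightarrow{d}\mathcal N\big(0,\operatorname{diag}(p_\infty)-p_\infty p_\infty^{\mathsf T}\big).
$$

*(b) Let $g_n$ take values in $[0,1]$ and be constant on classes. Put $S_k=\sum_{t=0}^{k-1}(g_n(Y_t)-\pi_ng_n)$ and $s_n^2=\operatorname{Var}_{\pi_n}(S_n)$. If $s_n\ge cn^\theta$, then $\{S_{\lfloor nt\rfloor}/s_n:0\le t\le1\}$ converges in distribution to standard Brownian motion.*

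The usual square-root regime is $\theta=1/2$. By (1) with $\tau=0$, condition (ii) holds for every VLMC with at most $n^{\phi_\theta(0)-\epsilon}$ contexts.

Word counts are also covered. Refining the partition according to whether the past ends in a word $u$ adds at most $|u|$ ambiguous words of each length. This preserves (ii) when $|u|=n^{o(1)}$.

The proof uses two lemmas. The first gives a minorization that treats the two starting states unequally.

**Lemma 2.2.** *There is $C=C(d,\delta)$ with the following property. Suppose that a $\delta$-non-null SMM, an integer $\ell\ge1$ and a probability vector $r$ satisfy*
$$W(\ell)\le\tfrac14e^{\ell H(r)-C\sqrt\ell}.$$
*Then, for every ordered pair of states $(x,y)$, there is a probability measure $\rho_{xy}$ with*
$$
P^\ell(x,\cdot)\ge\frac\ell A\,\rho_{xy},\qquad P^\ell(y,\cdot)\ge\frac\ell B\,\rho_{xy}, \tag{3}
$$
*where $A=2\ell e^{\ell D(r\|p)+C\sqrt\ell}$ and $B=2\ell e^{\ell D(r\|q)+C\sqrt\ell}$.*

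**Proof:** We first show that any two $\delta$-non-null rows $p',q'$ admit a probability vector $r'$ with
$$
H(r')\ge H(r),\qquad D(r'\|p')\le D(r\|p),\qquad D(r'\|q')\le D(r\|q). \tag{4}
$$
For $(p',q')=(e_i,e_j)$ with $i\neq j$, a permutation $r_{ij}$ of $r$ gives equality. For $i=j$, choose a permutation $r_{ii}$ with $D(r_{ii}\|e_i)=\min\{D(r\|p),D(r\|q)\}$. In general, write $p'=\sum_i\alpha_ie_i$ and $q'=\sum_j\beta_je_j$ as convex combinations, and take $r'=\sum_{i,j}\alpha_i\beta_jr_{ij}$. Concavity of $H$ and joint convexity of $D$ give (4).

Generate letters $Z_1,\dots,Z_\ell$ as follows. Let $p_t$ and $q_t$ be the rows reached from $x$ and $y$ after appending $Z_1\cdots Z_{t-1}$. Draw $Z_t$ from the vector $r_t$ that (4) assigns to $(p_t,q_t)$. Let $R$ be the law of the resulting word. Let $P_x$ and $P_y$ be the laws of the next $\ell$ letters of the chain started at $x$ and at $y$.

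Under $R$, the variables
$$
-\log r_t(Z_t),\qquad \log\frac{r_t(Z_t)}{p_t(Z_t)},\qquad \log\frac{r_t(Z_t)}{q_t(Z_t)}
$$
have conditional means $H(r_t)$, $D(r_t\|p_t)$ and $D(r_t\|q_t)$. Their conditional variances are bounded in terms of $d$ and $\delta$. Apply Chebyshev's inequality to the three associated martingales. For a suitable $C$, the words satisfying
$$
R(w)\le e^{-\ell H(r)+C\sqrt\ell},\qquad
\frac{P_x(w)}{R(w)}\ge e^{-\ell D(r\|p)-C\sqrt\ell},\qquad
\frac{P_y(w)}{R(w)}\ge e^{-\ell D(r\|q)-C\sqrt\ell}
$$
have $R$-mass at least $3/4$.

By the first inequality, the ambiguous words among them have mass at most $1/4$. The remaining words form a set $\mathcal G$ with $R(\mathcal G)\ge1/2$, and each of them leads $x$ and $y$ to the same state. Let $\rho_{xy}$ be the law of that state under $R(\cdot\mid\mathcal G)$. The other two inequalities give (3). ∎

For a function $f$ on the state space, let $\hat f$ be the solution of $\hat f-P\hat f=f-\pi f$ whose minimum is zero, and let $\|\hat f\|$ be its maximum. Given $g$ with values in $[0,1]$, put
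$$
h=\hat g,\qquad v=Ph^2-(Ph)^2,\qquad \sigma^2=\pi v.
$$
Then
$$
S_k=M_k+h(Y_0)-h(Y_k),\qquad M_k=\sum_{t=1}^k\xi_t,\qquad \xi_t=h(Y_t)-Ph(Y_{t-1}). \tag{5}
$$
Here $M$ is a martingale with $|\xi_t|\le\|h\|$ and predictable variation $\sum_{t<k}v(Y_t)$.

**Lemma 2.3.** *Suppose that a finite irreducible chain satisfies (3) for all $(x,y)$, with some $\ell,A,B$. Then*
$$
\|h\|\le A\,\pi g+B,\qquad \|h\|\le2\sigma\sqrt A+4B,\qquad \|\hat v\|\le A\sigma^2+\|h\|^2+2B\|h\|. \tag{6}
$$
*For $f\ge0$, positive $U\ge\|\hat f\|$, $0<\varepsilon\le1/2$ and any initial law,*
$$
\Pr\Big(\Big|\sum_{t<k}f(Y_t)-k\pi f\Big|>3\varepsilon k\pi f\Big)\le4e^{-\varepsilon^2k\pi f/U}. \tag{7}
$$
*In an array with $A=o(n)$ and $B=o(s_n)$, we have $s_n^2\sim n\sigma^2$, and $S_{\lfloor nt\rfloor}/s_n$ converges to Brownian motion.*

**Proof:** Note that $B\ge\ell$. For any function $u$ we have the two implications
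$$
u-Pu\ge-\alpha,\ \ u(x)=\min u\quad\Longrightarrow\quad \rho_{xy}u\le\min u+A\alpha\ \text{ for all }y, \tag{8}
$$
$$
u-Pu\le\beta,\ \ u(y)=\max u\quad\Longrightarrow\quad \rho_{xy}u\ge\max u-B\beta\ \text{ for all }x. \tag{9}
$$
The first follows from $\ell\alpha\ge P^\ell u(x)-u(x)\ge(\ell/A)(\rho_{xy}u-\min u)$, and the second is symmetric. Applying both to $h$, with $\alpha=\pi g$ and $\beta=1$, gives the first bound in (6).

For the second bound, fix any state $x$. One of the extreme values of $h$ is at distance at least $\|h\|/2$ from $h(x)$. Applying (9) to $h$ or $-h$ gives a state $y$ with $|\rho_{xy}h-h(x)|\ge\|h\|/2-B$. By (5), $|M_\ell|\ge|h(Y_\ell)-h(Y_0)|-\ell$. The first half of (3) and Jensen's inequality now give
$$
E_xM_\ell^2\ge\frac\ell A\big(\|h\|/2-2B\big)_+^2.
$$
The average of the left side under $\pi$ is $\ell\sigma^2$. This proves the second bound.

For the third, let $\bar g=g-\pi g$ and $u=\hat v+h^2$. Since $Ph=h-\bar g$,
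$$
u-Pu=2h\bar g-\bar g^2-\sigma^2\le2\|h\|. \tag{10}
$$
Also $\hat v-P\hat v\ge-\sigma^2$. Let $x$ minimize $\hat v$ and let $y$ maximize $u$. By (9) and then (8),
$$
\|\hat v\|\le\max u\le\rho_{xy}\hat v+\|h\|^2+2B\|h\|\le A\sigma^2+\|h\|^2+2B\|h\|.
$$

To prove (7), put $\lambda=\pm\varepsilon/U$ and $\psi=1+\lambda\hat f$. Then
$$P\psi=\psi-\lambda(f-\pi f)\le\psi\, e^{-\lambda(f-\pi f)/\psi}.$$
Hence $\psi(Y_k)\exp\{\lambda\sum_{t<k}(f(Y_t)-\pi f)/\psi(Y_t)\}$ is a supermartingale. With $F=\sum_{t<k}f(Y_t)$, the two signs give
$$
E\exp\Big\{\frac\varepsilon U\Big(\frac F{1+\varepsilon}-k\pi f\Big)\Big\}\le2,\qquad
E\exp\Big\{\frac\varepsilon U\Big(k\pi f-\frac F{1-\varepsilon}\Big)\Big\}\le2 .
$$
Markov's inequality yields (7).

Finally, (5) and (6) give
$$
|s_n-\sigma\sqrt n|\le\|h\|\le2\sigma\sqrt A+4B. \tag{11}
$$
If $A=o(n)$ and $B=o(s_n)$, it follows that $s_n^2\sim n\sigma^2$, $\|h\|=o(s_n)$ and $\|\hat v\|=o(s_n^2)$. The increments of $M/s_n$ therefore tend to zero uniformly. By (7) with $f=v$, its predictable variation at time $\lfloor nt\rfloor$ tends to $t$ in probability. These two properties imply convergence to Brownian motion (Hall and Heyde, 1980, Chapter 4). By (5), the same holds for $S/s_n$. ∎

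**Proof of Theorem 2.1:** The three constraints in (2) are convex in the vector $br$. They all hold strictly at $\tau'r^*$ when $\tau<\tau'<\tau_\theta$. Moving a maximizer slightly towards this point, we obtain $b$ and $r$ with
$$
b>\tau,\qquad bD(r\|p)<1,\qquad bD(r\|q)<\theta,\qquad bH(r)>\phi_\theta(\tau)-\epsilon.
$$
By (ii), Lemma 2.2 applies for large $n$ with $\ell=\lfloor b\log n\rfloor$. For some $\eta>0$ it gives
$$
A\le n^{1-4\eta},\qquad B\le n^{\theta-4\eta}. \tag{12}
$$
Any two rows of $P^\ell$ overlap by at least $\ell/\max(A,B)$, so $t_{\rm mix}=O(A+B)$.

Part (b) is now the last statement of Lemma 2.3. For (a), let $f$ be the indicator of $\mathcal C_n$. By (6) and (12), $\|\hat f\|\le Cn^{1-4\eta}\pi_n(\mathcal C_n)$. The stated bound follows from (7) with $\varepsilon=n^{-\eta}/3$.

The vector $N_n(\hat p_n-p_n)$ is the terminal value of a martingale with bounded increments and predictable covariance $N_n(\operatorname{diag}(p_n)-p_np_n^{\mathsf T})$. The martingale CLT completes the proof. ∎

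The comb tree of Majumder, Martin and Lahiri (2026) has at most one ambiguous word of each length. With $\delta$-non-null rows, it therefore satisfies Theorem 2.1 with no restriction on $m_n$. Their particular probabilities $p_j=(j+1)/(j+2)$ are not uniformly non-null. They do satisfy (3) with $\ell=1$ and $A=B=m_n+2$, so Lemma 2.3 gives the functional CLT whenever $m_n=o(s_n)$.

## 3 Example

Condition (ii) asks the model to fall below the curve $\phi_\theta$ at one depth. We now construct a tree that exceeds the curve at no depth by more than a factor $n^{o(1)}$, and for which both parts of the theorem fail.

**Example 3.1.** *For each $\theta\in(0,1]$ there is an array of stationary VLMCs, using only the rows $p$ and $q$, with the following properties.*

*(i) The order is at most $(\tau_\theta+o(1))\log n$, and $K_n(\tau\log n)\le n^{\phi_\theta(\tau)+o(1)}$ for every $\tau\in[0,\tau_\theta)$.*

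*(ii) Let $N_n$ count the times $0\le t<n$ at which the row is $q$. Then*
$$
\liminf \Pr(N_n=0)\ge\tfrac12,\qquad \liminf \Pr(N_n\ge T_n)>0,
$$
*where $T_n=n^\theta\exp\{\frac\theta2(\log n)^{3/4}\}$ if $\theta<1$, and $T_n=cn$ if $\theta=1$.*

*(iii) If $\theta<1$, any $o(n)$ consecutive letters are within $o(1)$ in total variation of i.i.d. letters with law $p$. If $\theta=1$, the same is true of $X_0,\dots,X_{2n}$, conditionally on an event of probability at least $1/2$.*

**Proof:** Put $L=\log n$, $\Delta=L^{3/4}$, $\Lambda=L+\Delta$ and $m=\lceil\tau_\theta\Lambda\rceil$. For a word $w$ with empirical letter distribution $r_w$, write $D_p(w)=|w|D(r_w\|p)$, and define $D_q$ and $D_{r^*}$ likewise. By convexity, these functions are subadditive under concatenation. We write $p(w)$ for the probability of $w$ under i.i.d. sampling from $p$, and similarly for sets of words.

We use two facts from the method of types (Cover and Thomas, 2006, Chapter 11). At most $e^{jH(r)}$ words of length $j$ have empirical distribution $r$. Also,
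$$
p\{w\in\Sigma^j:D_p(w)\ge u\}\le(j+1)^de^{-u}, \tag{13}
$$
and the same holds for $q$.

*Step 1: a sequential test.* Read the past backwards, and stop at the shortest suffix $w$ with $D_p(w)\ge\Lambda$ or $D_q(w)\ge\theta\Lambda$. The *verdict* is $q$ if $D_p(w)\ge\Lambda$, and $p$ otherwise. By the definition of $\tau_\theta$, at most $m$ letters are read. Let $Q_0\subset\Sigma^m$ be the set of tuples with verdict $q$. By (13),
$$
p(Q_0)\le L^Ce^{-\Lambda},\qquad q(Q_0^c)\le L^Ce^{-\theta\Lambda}. \tag{14}
$$

An internal node of this tree, with length $j$ and empirical distribution $r$, satisfies $jD(r\|p)<\Lambda$ and $jD(r\|q)<\theta\Lambda$. There are at most $L^C$ possible pairs $(j,r)$. Take $b=j/\Lambda$ in (2) and use upper semicontinuity. This shows that at most $n^{\phi_\theta(\tau)+o(1)}$ internal nodes have length at least $\tau L-1$.

The tree thus satisfies (i). It still does so if we add $n^{\tau_\theta H(r^*)+o(1)}$ internal nodes of length less than $m$.

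*Step 2: the chain for $\theta<1$.* Let $k=\lfloor\tau_\theta(L-\Delta)\rfloor$. Let $G_0$ consist of the words of length $k$ such that, in each suffix of length $j\le k$, the count $n_a$ of each letter $a$ is within $k^{2/3}$ of $jr_a^*$. Kolmogorov's inequality gives $r^*(G_0)\to1$. For $w\in G_0$,
$$
\log r^*(w)=-kH(r^*)+O(L^{2/3}),\qquad \log\frac{r^*(w)}{p(w)}=L-\Delta+O(L^{2/3}).
$$
Consequently, for large $n$,
$$
|G_0|\le n^{\tau_\theta H(r^*)+o(1)},\qquad \max_{w\in G_0}p(w)=o(1/n),\qquad p(G_0)\ge e^{\Delta/2}/n. \tag{15}
$$
A suffix $w'$ of length $j$ of such a word has
$$D_{r^*}(w')\le\sum_a\frac{(n_a-jr_a^*)^2}{jr_a^*}=O(L^{2/3}),$$
because $|n_a-jr_a^*|\le\min(j,k^{2/3})$. Hence
$$
D_q(w')=D_{r^*}(w')+\sum_an_a\log\frac{r^*_a}{q_a}\le\theta(L-\Delta)+O(L^{2/3})\le\theta L. \tag{16}
$$

For $G\subset G_0$, consider the probability that a word of $G$ ends at one of $n$ given consecutive times in an i.i.d. $p$ sequence. By (15), applied to disjoint blocks, this probability tends to one for $G=G_0$. Adding one word to $G$ changes it by $o(1)$. We may therefore choose $G$ so that it tends to $1/2$.

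For $s=o(n)$ consecutive times, the corresponding probability tends to zero. This is because $\lfloor n/(s+k)\rfloor\to\infty$ independent such stretches fit into $n$ times.

Let the chain use the row $q$ when the verdict is $q$, and also when the past ends in $wz$ with $w\in G$ and $0\le|z|<m-k$. Otherwise it uses $p$. The second rule adds the proper suffixes of these words $wz$ as internal nodes. There are at most $m^2|G_0|d^{m-k}$ of them, and $m-k=o(L)$. So (i) holds.

*Step 3: its behaviour.* Suppose that a word $w\in G$ has just ended, and let the following letters be i.i.d. with law $q$. For the first $m-k$ steps, the chain uses $q$ by construction. After that, the test sees only a suffix of $w$ and new letters. By (16) and subadditivity, a verdict $p$ then requires one of two events:

- the word $z$ of all new letters has $|z|<m$ and $D_q(z)\ge\theta\Delta$;
- some block of at most $m$ new letters has $D_q\ge\theta\Lambda$.

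By (13), the probability that either occurs within $\lceil T_n\rceil$ steps is at most $L^C(e^{-\theta\Delta}+T_ne^{-\theta\Lambda})=o(1)$. Thus, after a word of $G$, the chain uses $q$ for at least $T_n$ consecutive steps with probability $1-o(1)$.

Since $\tau_\theta<\tau_1$ and no word of length at least $m$ is ambiguous, the array satisfies the hypotheses of Theorem 2.1 with $1$ in place of $\theta$. So we can choose $t_0=o(n)$ with $t_0/t_{\rm mix}\to\infty$. Start the chain from an i.i.d. $p$ past. From time $t_0$ on, it is within $o(1)$ in total variation of the stationary chain.

Couple the chain with an i.i.d. $p$ sequence until it first uses $q$. By (14), that sequence produces no verdict $q$ in $2n$ steps, with probability $1-o(1)$. With probability tending to $1/2$, no word of $G$ ends between times $-m$ and $t_0+n$. With probability tending to $1/2$, the first one ends between $t_0$ and $t_0+n-T_n-1$, since $T_n=o(n)$. This proves (ii). The same coupling, run for $o(n)$ steps, proves (iii).

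*Step 4: the case $\theta=1$.* For $Q\subset\Sigma^m$, let $\pi^Q$ be the stationary law on tuples of the chain that uses $q$ on $Q$ and $p$ elsewhere. We may assume that $\pi^{Q_0}(Q_0)\ge1/2$. Otherwise, replace $Q_0$ by its complement and exchange the letters $1$ and $2$. This preserves (i) and (14).

Let $F$ be the set of tuples whose continuation by i.i.d. $p$ letters avoids $Q_0$ at steps $0,\dots,m$ with probability at least $1-n^{-1/2}$. Then $F\cap Q_0=\emptyset$. Markov's inequality and (14) give $p(F^c)\le n^{-1/2}$.

Delete tuples from $Q_0$ one at a time, in lexicographic order with the most recent letter compared first. Each intermediate set needs at most $m$ additional internal nodes, namely the proper suffixes of the last deleted tuple. During this process, $\pi^Q(F^c)$ goes from at least $1/2$ to at most $n^{-1/2}$.

By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), $\pi^Q(x)$ is proportional to the sum, over spanning trees directed towards $x$, of the product of their transition probabilities. One deletion changes at most one factor in each product, by a ratio in $[\delta,1/\delta]$. It therefore changes each stationary probability by a ratio in $[\delta^2,\delta^{-2}]$. So we can stop at a set $Q\subset Q_0$ with
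$$
\delta^2/2\le\pi^Q(F^c)\le1/2.
$$
This defines our chain.

Suppose that the tuple ending at time $-1$ lies in $F$. After $m$ steps, the windows of its i.i.d. continuation consist of new letters only. By the definition of $F$ and (14), the continuation avoids $Q_0$ up to time $2n$ with probability $1-o(1)$. This proves (iii) and the first half of (ii).

For the second half, the data processing inequality, convexity and the chain rule give
$$
\tfrac12\pi^Q(F^c)\log n-\log2\ \le\ D(\pi^Q\|p^{\otimes m})\ \le\ m\,D(q\|p)\,\pi^Q(Q).
$$
Since $m=O(\log n)$, the mean $\pi^Q(Q)$ of $N_n/n$ is bounded away from zero. As $N_n\le n$, the second half of (ii) follows. ∎

**Corollary 3.2.** *In Example 3.1, the mean and standard deviation of $N_n$ are at least $cn^\theta$, yet no centering and scaling of $N_n$ has a nondegenerate normal limit. With probability at least $1/2-o(1)$, the row $q$ is never sampled. If $\theta\ge1/2$, the count of the letter $1$ also has standard deviation at least $cn^\theta$ and no nondegenerate normal limit.*

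**Proof:** The claims about $N_n$ follow from (ii), which gives it an atom of mass at least $1/2-o(1)$.

The count of the letter $1$ equals $np_1-(1-d\delta)N_n+O_P(\sqrt n)$, because the remainder is, up to a bounded term, a martingale with bounded increments. It therefore lies within $C\sqrt n$ of $np_1$ with probability at least $1/3$. A normal limit would force the scale to be $O(\sqrt n)$ and the centering to be $np_1+O(\sqrt n)$. But the count is at distance at least $cT_n$ from $np_1$ with probability bounded away from zero, and $T_n/\sqrt n\to\infty$. The same two events give the bound on the standard deviation. ∎

## 4 Mixing Times and Estimation

Let $\mathcal V(K)$ be the set of stationary $\delta$-non-null VLMCs with at most $K$ contexts, of any order. Consider estimating $\mu=\Pr(X_0=1)$ from $X_0,\dots,X_{n-1}$. Define $\beta\in(0,1)$ and $\gamma$ by
$$
2\big\{\delta(1-(d-1)\delta)\big\}^{\beta/2}+(d-2)\delta^\beta=1,\qquad \gamma=\frac1\beta-1 .
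$$
For $d=2$ this gives $\gamma=\frac12\log_2\frac1{4\delta(1-\delta)}$.

The vector $r^\circ_a=(p_aq_a)^{\beta/2}$ sums to one. For every $r$,
$$
H(r)\le-\sum_ar_a\log r^\circ_a=\beta\Big\{H(r)+\frac{D(r\|p)+D(r\|q)}2\Big\},
$$
with equality at $r^\circ$. By symmetry, $D(r^\circ\|p)=D(r^\circ\|q)=\gamma H(r^\circ)$. Hence $\phi_1(0)=1/\gamma$.

**Theorem 4.1.** *As $K\to\infty$,*
$$
\sup_{\mathcal V(K)}t_{\rm mix}=K^{\gamma+o(1)},
$$
*and, uniformly in $n\ge1$,*
$$
\inf_{\hat\mu}\ \sup_{\mathcal V(K)}E(\hat\mu-\mu)^2=K^{o(1)}\min\Big\{1,\frac{K^\gamma}n\Big\}.
$$
*The sample frequency attains this rate.*

**Proof:** Let $g$ indicate that the last letter is $1$.

*Upper bounds.* Apply Lemma 2.2 with $r=r^\circ$ and $\ell=\log K/H(r^\circ)+O(\sqrt{\log K})$. It gives
$$
A=B\le K^\gamma e^{C\sqrt{\log K}},\qquad t_{\rm mix}=O(A). \tag{17}
$$
The oscillation of $P^tg$ halves every $t_{\rm mix}$ steps, so $\|h\|\le2t_{\rm mix}$. Averaging the identity in (10) under $\pi$ gives
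$$
\sigma^2\le2\|h\|\le4t_{\rm mix}. \tag{18}
$$
By (5), the sample frequency has mean squared error at most $C\min\{1,t_{\rm mix}/n\}$.

*A chain with large variance.* Take the chain of index $\nu$ in Example 3.1 with $\theta=1$. It has at most $\nu^{1/\gamma+o(1)}$ contexts, order $m=O(\log\nu)$, and $\mu\le p_1-c$. By (5),
$$
M_{m+\nu}-M_m=\sum_{t=m}^{m+\nu-1}(g(Y_t)-\mu)+h(Y_{m+\nu})-h(Y_m).
$$
For i.i.d. $p$ letters, the sum exceeds $c\nu/2$ with probability $1-o(1)$. The last two values of $h$ are then independent and identically distributed, so their difference is nonnegative with probability at least $1/2$.

By Example 3.1(iii), the left side therefore exceeds $c\nu/2$ with stationary probability at least $1/4-o(1)$. Its second moment is $\nu\sigma^2$, so $\sigma^2\ge c'\nu$. Together with (18), this proves the lower bound on the mixing time.

*Minimax lower bound.* Fix a small $\epsilon>0$. The exponent $\gamma$ is continuous in $\delta$, so we may repeat the last construction with some $\delta'>\delta$. For large $K$ we obtain a $\delta'$-non-null chain with at most $K^{1-c}$ contexts, order $O(\log K)$, and $\sigma^2\ge K^{\gamma-\epsilon}$.

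Suppose first that $n\ge K^{\gamma+2\epsilon}$, and put $\lambda=1/(\sigma\sqrt n)$. By (6) and (17), $\lambda\|h\|\to0$ and $\|\hat v\|=o(n\sigma^2)$. We use the least favourable perturbation from the efficiency theory of Markov chains (Greenwood and Wefelmeyer, 1995):
$$
\tilde P(a\mid x)=P(a\mid x)\big\{1+\lambda(h(xa)-Ph(x))\big\},
$$
where $xa$ is the state reached from $x$ by appending $a$. These rows are $\delta$-non-null for large $K$.

To see that $\tilde P\in\mathcal V(K)$, take all prefixes of the old internal nodes as the new internal nodes. This set is closed under taking suffixes, and it defines the finite-state closure of the tree (Martín, Seroussi and Weinberger, 2004). The new tree has $O(K^{1-c}\log K)$ leaves. None of them is ambiguous for the old tree, so each determines the state $x$.

Run both chains for $2n$ steps from the stationary law of $P$. Their likelihood ratio is
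$$
\prod_{t\le2n}(1+\lambda\xi_t)\ge\exp\Big(\lambda M_{2n}-\lambda^2\sum_{t\le2n}\xi_t^2\Big).
$$
Under $P$, both $(\lambda M_{2n})^2$ and $\lambda^2\sum\xi_t^2$ have mean $2$. The ratio thus exceeds $e^{-12}$ with probability at least $1/2$. Both chains have mixing time $o(n)$, by (17). Discarding the first $n$ steps, we see that their stationary paths of length $n$ can be coupled to coincide with probability bounded away from zero.

By (7), $\sum_{t<n}v(Y_t)\ge n\sigma^2/2$ with probability $1-o(1)$ under $P$. The coupling then gives $\tilde\pi v\ge c\sigma^2$. Hence
$$
\tilde\mu-\mu=\tilde\pi(h-Ph)=\tilde\pi(\tilde Ph-Ph)=\lambda\,\tilde\pi v\ge c\sigma/\sqrt n .
$$
When the two samples coincide, any estimator misses one of the two means by at least half this distance. The minimax risk is therefore at least $cK^{\gamma-\epsilon}/n$.

The minimax risk is nonincreasing in $n$, so for $n<K^{\gamma+2\epsilon}$ it is at least $cK^{-3\epsilon}$. Since $\epsilon$ was arbitrary, the proof is complete. ∎

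Theorem 2.1 goes further than the mixing bound. For $d=2$ and $\delta=0.1$, the requirement $t_{\rm mix}=o(\sqrt n)$ allows only about $n^{0.678}$ contexts, whereas the CLT holds up to about $n^{0.975}$.

Sparse trees can also mix polynomially more slowly than full trees with the same number of leaves. For $d=4$ and $\delta=0.05$, we have $\gamma\approx0.536$. For a full tree, Lemma 2.2 with $\ell=m$ and $r_a\propto\sqrt{p_aq_a}$ bounds the exponent by $0.483$.

One might hope that a data-driven interval could be short whenever the chain at hand mixes quickly. The last result shows when this is possible. Fix $0<\alpha<1/3$ and $\kappa>0$. Call intervals $I_n$ *honest* if
$$\liminf_n\ \inf_{\mathcal V(n^\kappa)}\Pr(\mu\in I_n)\ge1-\alpha.$$

Split the sample into a fixed number $J\ge2$ of blocks of equal length, up to rounding. Let $\hat\mu$ be the overall frequency of the letter $1$, and let $\hat s$ be the sample standard deviation of the $J$ block frequencies. Let $t^*$ be the upper $\alpha/2$ quantile of Student's law with $J-1$ degrees of freedom. We widen the usual batch means interval (see Glynn and Iglehart, 1990) to
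$$
I_n^\theta=\hat\mu\pm\big(t^*\hat s/\sqrt J+n^{\theta-1}\big).
$$

**Theorem 4.2.** *Let $\theta\in(0,1]$.*

*(a) If $\kappa<\phi_\theta(0)$, then $I_n^\theta$ is honest and has length $O_P(s_n/n+n^{\theta-1})$.*

*(b) If $\kappa>\phi_\theta(0)$, then under i.i.d. sampling from $p$, every honest interval has length at least $cn^{\theta-1}$ with probability at least $1-3\alpha-o(1)$.*

**Proof:** (a) Any sequence of chains from $\mathcal V(n^\kappa)$ satisfies (12). After passing to a subsequence, either $B=o(s_n)$ or $s_n=O(B)$.

In the first case, Lemma 2.3 shows that the standardized block frequencies converge to independent normal variables. So $\sqrt J(\hat\mu-\mu)/\hat s$ has a Student limit. In the second case, $\hat\mu-\mu=o_P(n^{\theta-1})$. The coverage claim follows in both cases.

By (5) and (11), each centered block sum is $O_P(s_n+B)$. This gives the length.

(b) If $\theta<1$, use the chain of index $\nu=\lceil n\log n\rceil$ in Example 3.1. It belongs to $\mathcal V(n^\kappa)$ for large $n$, and
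$$p_1-\mu\ge cT_\nu/\nu\ge n^{\theta-1}.$$
By (iii), an honest interval computed from i.i.d. $p$ letters misses this $\mu$ with probability at most $\alpha+o(1)$.

If $\theta=1$, use the chain of index $n$. Then $p_1-\mu\ge c$, and (iii) bounds the same probability by $2\alpha+o(1)$.

In both cases the interval misses $p_1$ with probability at most $\alpha+o(1)$. It therefore contains both values with probability at least $1-3\alpha-o(1)$. ∎

The map $\theta\mapsto\phi_\theta(0)$ is continuous and strictly increasing. Indeed, for $\theta<\theta'$, rescaling $b$ in (2) gives $\phi_{\theta'}(0)\le(\theta'/\theta)\phi_\theta(0)$. Also, a maximizer $r$ for $\phi=\phi_\theta(0)$ satisfies $\phi D(r\|p)\le H(r)$ and $\phi D(r\|q)<\theta'H(r)$, and a small move towards $p$ makes both inequalities strict.

Theorem 4.2 therefore gives the best honest length at the i.i.d. source $p$. It is $O(n^{-1/2})$ if $\kappa<\phi_{1/2}(0)$. It is $n^{\theta-1+o(1)}$ if $\kappa=\phi_\theta(0)$ with $1/2\le\theta\le1$. It does not tend to zero if $\kappa>1/\gamma$.

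## 5 Conclusion

For non-null variable length and sparse Markov models, assumptions on mixing and return times can be replaced by a count of the words that the partition leaves ambiguous. The curve $\phi_\theta$ gives the exact exponent for this count at every depth and every polynomial scale of fluctuation. In the worst case, a tree with $K$ contexts reduces the effective sample size from $n$ to $n/K^{\gamma+o(1)}$, and no estimator avoids this loss.

Our sharpness statements concern classes of models, so an individual chain above the curve may still satisfy the CLT. We have not determined the subpolynomial factors at the threshold, or the critical curve when $\delta$ tends to zero with $n$.
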